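# The Floor of Structural Drift: Minimax Rates for Hölder Treatment Effects under a Known Design, from Noisy to Noiseless Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

The first-stage error of an R-learner, its *structural drift*, contaminates the second stage alongside the outcome noise. The generalized R-learner was proposed to absorb this drift, which raises the question of how much of it any method can absorb. We answer by determining the minimax rate for the conditional average treatment effect jointly in the sample size $n$ and the noise level $\sigma\in[0,1]$, including $\sigma=0$. We assume overlap, an $\alpha$-Hölder propensity, a $\beta$-Hölder baseline outcome, a $\gamma$-Hölder effect with $\gamma>\beta$, and dimension $d>2\min(\beta,1)$. The covariate density is known and bounded above and below; it may be unknown if $\alpha,\beta\le1$. Our upper and lower bounds match up to constants and have four regimes, two limited by noise and two by drift. Without noise, the rate is polynomially faster than any rate attainable for the potential outcomes, and it has an elbow at $\alpha=d(\gamma-\beta)/(2\gamma+d)$. The rate is attained by a pair-differenced R-learner that never estimates the propensity.

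## 1 Introduction

Estimating conditional average treatment effects (CATE) from observational data requires separating the effect from a baseline outcome that is often much rougher. The R-learner (Nie & Wager, 2021) does this by regressing outcome residuals on treatment residuals (Robinson, 1988).

Anonymous (2026) isolated the part of the first-stage error that survives in this regression and named it *structural drift*. Their generalized R-learner (GRL) uses a nonlinear second stage to reduce it, and they bound its CATE error through its potential outcome (PO) error. They give no limit on the possible reduction. Such a limit depends on which of two sources of error dominates.

**Noise-limited estimation:** When the outcome noise has constant variance, it dominates the variance contributed by any small drift. The minimax rate in Hölder models is then known (Kennedy et al., 2024; Hou & Li, 2026; Liu & Neykov, 2026). This theory cannot measure how much variance is saved by absorbing drift.

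**Drift-limited estimation:** When outcomes are nearly determined by covariates and treatment, drift is the main source of both bias and variance. The GRL study points to this regime: its resolvability ratio compares the signal with the drift alone, and its synthetic outcomes have small noise.

**Contribution I – A lower bound for all learners:** We prove a lower bound on the CATE error for every $\sigma\in[0,1]$ (Theorem 4). It covers Hölder models with overlap, a covariate density bounded above and below, $\gamma>\beta$ and $d>2\min(\beta,1)$. The last condition always holds for $d\ge3$. The proof needs no outcome noise. It hides the effect behind a random baseline and a confounder with finitely many matched moments.

**Contribution II – A learner that attains it:** We match the bound, without logarithmic factors, when the covariate density is known or $\alpha,\beta\le1$ (Theorem 5). This identifies the noise level to which the irreducible drift is equivalent (Corollary 6). It also shows that a CATE guarantee derived from PO error is polynomially slower than the minimax rate, for every learner and every $\sigma\in[0,1]$ (Corollary 7).

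## 2 Related Works

**CATE rates at a fixed noise level:** Kennedy et al. (2024) found the pointwise minimax rate, building on the higher-order influence functions and mixture lower bounds of Robins et al. (2008; 2009). Liu & Neykov (2026) treated global losses. Hou & Li (2026) proved the pointwise lower bound under uniform design and showed that unknown rough designs can be harder.

The rate of Kennedy et al. is the case $\sigma=1$ of ours. Our lower bound holds for integrated and pointwise loss under each fixed density that is bounded above and below.

**Rates that track the noise level:** The closest work is Gao & Han (2020). For random designs with $\beta\le\gamma\le1$ and no propensity smoothness, they determined the dependence of the CATE rate on $\sigma$ up to logarithmic factors, using selected close pairs. Under bounded overlap, their three terms are our $\varepsilon_1,\varepsilon_2,\varepsilon_4$ with $\alpha$ formally set to zero. DeVore et al. (2025) give noise-dependent rates for ordinary regression. Our term $\varepsilon_3$ is a localized form of Bakhvalov's (1959) rate for randomized integration.

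To our knowledge, the low-noise rate was not known with propensity smoothness or with $\beta>1$. Both change the exponent.

**Techniques:** Our estimator combines the projection kernels of Robins et al. (2008) with regression-corrected matching (Abadie & Imbens, 2011). Correcting a close pair with points at a coarser scale also appears in Hou & Li (2026). Our lower bound uses moment matching (Lepski et al., 1999) and the principle that smoothing brings laws with matching moments close together (see Chen & Niles-Weed, 2022). Here the unknown baseline supplies the smoothing.

## 3 Preliminaries: Drift, Noise & Minimax Risk

We observe $n$ independent copies of $(X,T,Y)\in[0,1]^d\times\{0,1\}\times\mathbb R$, where

$$Y=g(X)+T\tau(X)+\xi,\qquad \mathbb E[\xi\mid X,T]=0,\qquad \mathbb E[\xi^2\mid X,T]\le\sigma^2.\tag{1}$$

Let $e(x)=\mathbb P(T=1\mid X=x)$. Under consistency and ignorability, $\tau$ is the CATE and $f_0(x,t)=g(x)+t\tau(x)$ is the mean PO.

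**Structural drift:** Let $l=g+e\tau$, and let the estimates $\hat l,\hat e$ have errors $\Delta l,\Delta e$. Then

$$Y-\hat l=(T-\hat e)\tau+\xi-(\Delta l-\tau\Delta e),\qquad \Delta l-\tau\Delta e=(\hat l-\tau\hat e)-g.$$

To leading order, the R-learner's structural drift is $\|\Delta l-\tau\Delta e\|_2^2$ (Anonymous, 2026, Proposition 3). By the second identity, it is the error of an implied estimate of the baseline $g$. We therefore place the smoothness assumption on $g$.

**Model class:** The Hölder ball $\mathcal H^s(L)$ contains the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, with those of top order $(s-\lceil s\rceil+1)$-Hölder with constant $L$. Throughout, we fix $L\ge4$ and assume

$$\alpha>0,\qquad \gamma>\beta>0,\qquad d>2b,\quad\text{where } b:=\min(\beta,1).\tag{2}$$

Let $\sigma\in[0,1]$, and let $p$ be a density with $1/L\le p\le L$. The class $\mathcal P(\sigma,p)$ contains the laws (1) with $X\sim p$ and

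$$e\in\mathcal H^\alpha(L),\qquad 1/L\le e\le1-1/L,\qquad g\in\mathcal H^\beta(L),\qquad\tau\in\mathcal H^\gamma(L).$$

For functions, $\|\cdot\|_2$ is the $L_2$ norm under the data law. Thus $\|\hat\tau-\tau\|_2$ is the precision in estimation of heterogeneous effects (PEHE). The positive constants $c,C,n_0$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $(d,\alpha,\beta,\gamma,L)$. All results are for $n\ge n_0$.

## 4 Limits of Structural-Drift Reduction

**Definition 1 (Rate).** Let $\varepsilon=\varepsilon(\sigma)=\max(\varepsilon_1,\varepsilon_2,\varepsilon_3,\varepsilon_4)$, where

$$\varepsilon_1=\Big(\frac{\sigma^2}{n}\Big)^{\frac1{2+d/\gamma}},\qquad \varepsilon_2=\Big(\frac{\sigma^2}{n^2}\Big)^{\frac1{2+d/\gamma+d/(\alpha+\beta)}},$$

$$\varepsilon_3=n^{-\frac{1+2\beta/d}{2+d/\gamma}},\qquad \varepsilon_4=n^{-\frac{2+2(\beta-b)/d}{2+d/\gamma+(d-2b)/(\alpha+\beta)}}.$$

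**Definition 2 (Scales and effective noise).** Define the sample spacing, pair distance and window width by

$$a_*=n^{-1/d},\qquad h_*=\min\big(a_*,\varepsilon^{1/(\alpha+\beta)}\big),\qquad w_*=\varepsilon^{1/\gamma}.$$

For $a\asymp a_*$, $h\asymp h_*$ and $w\asymp w_*$, let

$$\nu=\sigma+h^ba^{\beta-b},\qquad m=n^2h^dw^d.$$

A window of width $w$ contains about $m$ pairs of observations within distance $h$ of each other. The term $h^ba^{\beta-b}$ is the drift left in the difference of such a pair. Lemma 8 shows that

$$\varepsilon\asymp\underbrace{w^\gamma}_{\text{smoothing}}+\underbrace{h^{\alpha+\beta}}_{\text{confounding}}+\underbrace{\nu/\sqrt m}_{\text{noise and drift}}.$$

### 4.1 Lower bound for potential outcomes

The following classical regression bound serves as a benchmark.

**Proposition 3 (PO error).** Let $\varepsilon_{\rm PO}=\max\{n^{-\beta/d},(\sigma^2/n)^{\beta/(2\beta+d)}\}$. Every estimator $\hat f$ satisfies
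$$\sup_{\mathcal P(\sigma,p)}\mathbb E\|\hat f-f_0\|_2^2\ge c\,\varepsilon_{\rm PO}^2.$$

*Proof.* See Appendix B.2. □

### 4.2 Lower bound for CATE

**Theorem 4 (CATE lower bound).** Assume (2). For every $\sigma\in[0,1]$, every density $1/L\le p\le L$, and every estimator $\hat\tau$,

$$\sup_{\mathcal P(\sigma,p)}\mathbb E\|\hat\tau-\tau\|_2^2\ge c\,\varepsilon^2.$$

The same bound holds for $\mathbb E|\hat\tau(x_0)-\tau(x_0)|^2$ at each $x_0\in[0,1]^d$. Both hold even if $p$ is known and $\xi$ is known to be $N(0,\sigma^2)$ and independent of $(X,T)$.

*Proof.* See Appendices B.3–B.5. □

The usual constructions choose two priors under which one observation has exactly the same law. This is impossible at $\sigma=0$. Under any prior on bounded baselines, overlap makes the supports of the treated and control outcomes at $x$ translates of each other by $\tau(x)$.

We match only finitely many moments, and hide the remaining difference behind a second random baseline. This baseline can move one outcome while fixing all the others, at a cost that depends on the nearby design points. The total cost is of the order of that of the pairs at distance $h$.

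## 5 A Pair-Differenced R-Learner

Round $h_*\le a_*\le w_*$ down to powers of two, $h\le a\le w$. Call dyadic cubes of these sides *cells*, *blocks* and *windows*, respectively. Split the data into a fold $\mathcal D_0$ and $J$ pairs of folds $(\mathcal D_k,\mathcal D_k')$, all of size $n'=\lfloor n/(2J+1)\rfloor$. The constant $J$ and the threshold $c_M$ below are fixed in Appendix B.6.

**First stage:** If $\beta\le1$, set $\hat g=0$. Otherwise, on each block, let $\hat g$ be a polynomial of degree less than $\beta$ fitted to a bounded number of nearby controls from $\mathcal D_0$ (Lemma 11). Only the accuracy of its slope matters. Put $\tilde Y_i=Y_i-\hat g(X_i)$.

**Second stage:** Let $\Pi$ be the orthogonal projection in $L_2(p)$ onto functions that are polynomials of degree at most $\lceil\alpha\rceil+\lceil\gamma\rceil$ on each cell. Write $\Pi(x,x')$ for its kernel with respect to $p$.

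For a window $V$ with center $x_V$, let $\varphi(x)$ list the monomials of degree less than $\gamma$ in $(x-x_V)/w$, multiplied by $\mathbf 1_V(x)$. With $\varphi_i=\varphi(X_i)$ and weights $\Omega_{ij}=T_i\,\Pi(X_i,X_j)$, compute

$$\hat M_k=\frac1{n'^2w^d}\sum_{i\in\mathcal D_k,\,j\in\mathcal D_k'}\Omega_{ij}\,\varphi_i(T_i\varphi_i-T_j\varphi_j)^\top,$$

$$\hat y_k=\frac1{n'^2w^d}\sum_{i\in\mathcal D_k,\,j\in\mathcal D_k'}\Omega_{ij}\,\varphi_i(\tilde Y_i-\tilde Y_j).$$

Let $\hat\theta=\hat M_k^{-1}\hat y_k$ for the first $k$ such that the smallest singular value of $\hat M_k$ is at least $c_M$. If there is no such $k$, let $\hat\theta=0$. Output $\hat\tau=\hat\theta^\top\varphi$ on $V$.

**Theorem 5 (Matching upper bound).** Assume (2). For every $\sigma\in[0,1]$ and every known density $1/L\le p\le L$,

$$\sup_{\mathcal P(\sigma,p)}\ \sup_x\ \mathbb E|\hat\tau(x)-\tau(x)|^2\le C\varepsilon^2.$$

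If $\alpha,\beta\le1$, the same holds with $\Omega_{ij}=h^{-d}(T_i-T_j)\mathbf 1\{X_i,X_j\text{ share a cell}\}$, which does not use $p$. In both settings the minimax squared PEHE is therefore of order $\varepsilon^2$.

*Proof.* See Appendix B.6. □

## 6 Consequences for Drift Reduction

**Corollary 6 (The drift floor).** In the settings of Theorem 5, let $\alpha^*=d(\gamma-\beta)/(2\gamma+d)$.

1. The noiseless minimax rate $\varepsilon(0)$ equals $\varepsilon_3$ if $\alpha\ge\alpha^*$, and $\varepsilon_4$ if $\alpha<\alpha^*$.
2. Let $\sigma_\dagger=h_0^b\,n^{-(\beta-b)/d}$, where $h_0$ is the value of $h_*$ at $\sigma=0$. Then $\varepsilon(\sigma)=\varepsilon(0)$ for $\sigma\le\sigma_\dagger$, and $\varepsilon(\sigma)\ge(\sigma/\sigma_\dagger)^c\,\varepsilon(0)$ for larger $\sigma$.
3. The floor $\sigma_\dagger$ equals $n^{-\beta/d}$ if $\alpha\ge\alpha^*$, and is polynomially smaller otherwise.

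Thus the drift that no learner can absorb acts like outcome noise of size $\sigma_\dagger$. The role of the propensity also changes with the noise level. At $\sigma=1$, its smoothness is irrelevant once $\beta\ge d\gamma/(2\gamma+d)$. At $\sigma=0$, a sufficiently rough propensity slows the rate for every $\beta<\gamma$.

**Corollary 7 (PO error does not give the CATE rate).** Under (2), $\varepsilon\le n^{-c}\varepsilon_{\rm PO}$ for all $\sigma\in[0,1]$.

*Proof of both corollaries.* See Appendix B.7. □

Proposition 6 of Anonymous (2026) bounds squared PEHE by a constant times $\|\hat f-f_0\|_2^2$. By Proposition 3 and Corollary 7 above, no choice of second-stage class or penalty makes the resulting worst-case guarantee rate-optimal. Table 1 gives an example.

*Table 1: Exponents $r$ in the error $n^{-r}$ for $d=4$, $\beta=2$, $\gamma=6$, where $\alpha^*=1$.*

| | $\sigma=1$ | $\sigma=0$ |
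|---|---|---|
| Limit on any guarantee through PO error | $1/4$ | $1/2$ |
| Minimax PEHE, $\alpha=1/2$ | $3/8$ | $75/104$ |
| Minimax PEHE, $\alpha\ge1$ | $3/8$ | $3/4$ |

## 7 Conclusions & Discussion

For the Hölder models of Section 3 with a known design, we determined how far reducing structural drift can improve CATE estimation. The deciding quantity is the drift left in the difference of a close pair, which can be much smaller than the drift at either point.

**Limitations.** The theorems exclude $d=1$ with $\beta\ge1/2$, and $d=2$ with $\beta\ge1$. For an unknown rough density with $\max(\alpha,\beta)>1$, the lower bound remains valid but we do not claim that it is attained. The estimator is tuned using $\sigma$ and the class parameters. We have not studied adaptation or finite-sample performance.

## A Conventions and Standard Tools

Distances between covariates are in the sup norm. Fix a smooth function $0\le B\le1$ that equals one on $[-1/2,1/2]^d$ and is supported in $(-1,1)^d$. For a dyadic cube $Q$ with center $x_Q$ and side $t$, put

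$$B_Q(x)=B\big((x-x_Q)/t\big),\qquad \chi_Q(x)=B\big(4(x-x_Q)/t\big).$$

Among cubes of side $t$, at most $2^d$ of the $B_Q$ are nonzero at any point. Two points at which the same $B_Q$ is nonzero are within $2t$ of each other. The supports of distinct $\chi_Q$ are at least $t/2$ apart.

If the derivatives of a function of each order $j\le\lceil s\rceil$ are bounded by $Mt^{-j}$, with $t\le1$, then it lies in $\mathcal H^s(CMt^{-s})$. All Hölder bounds on our constructions follow from this fact.

**Assouad's lemma** (Tsybakov, 2009, Chapter 2). Let the laws $P_\omega$ be indexed by sign vectors, with targets $\sum_V\omega_V\phi_V$ for disjointly supported functions $\phi_V$. Suppose $\mathrm{TV}(P_\omega,P_{\omega'})\le1/2$ whenever $\omega,\omega'$ differ in one sign. Then every estimator has maximal squared $L_2$ risk at least $\frac14\sum_V\|\phi_V\|_2^2$.

**Transportation inequality** (Talagrand, 1996). The quadratic Wasserstein distance satisfies $\mathsf W_2^2(P,P_0)\le2\,\mathrm{KL}(P\|P_0)$ when $P_0$ is standard Gaussian in any dimension. The uniform law on $(-\pi,\pi)^N$ is the image of the Gaussian under a $\sqrt{2\pi}$-Lipschitz bijection. It therefore satisfies the inequality with $4\pi$ in place of $2$.

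## B Proofs

### B.1 The scales

**Lemma 8 (Balance).** With the scales of Definition 2, $m\varepsilon^2\asymp\nu^2$, $w/a\ge cn^c$ and $m\ge cn^c$.

*Proof.* For $x>0$, let $h(x)=\min(a_*,x^{1/(\alpha+\beta)})$ and

$$\Psi_\sigma(x)=\frac{\max\{\sigma^2,\ h(x)^{2b}a_*^{2\beta-2b}\}}{n^2\,h(x)^d\,x^{2+d/\gamma}}.\tag{3}$$

Since $d>2b$, this expression is decreasing in $h(x)$. It is therefore the maximum of four expressions, given by the two choices of numerator and the two choices of $h(x)$. These are fixed positive powers of $\varepsilon_k/x$, for $k=1,\dots,4$. Hence $\Psi_\sigma(\varepsilon)=1$, which is the first claim.

Next, $w_*\ge\varepsilon_3^{1/\gamma}=a_*^{(2\beta+d)/(2\gamma+d)}$, and $\gamma>\beta$ gives the second claim.

If $h_*=a_*$, then $m\asymp(w/a)^d$. Otherwise $\varepsilon\asymp h^{\alpha+\beta}$ and $\nu\ge ch^\beta$, so $m\ge ch^{-2\alpha}\ge cn^{2\alpha/d}$. This proves the third claim. □

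### B.2 Proof of Proposition 3

Take $e=1/2$, $\tau=0$, Gaussian noise, and $g=ct^\beta\sum_Q\omega_Q\chi_Q$, summed over dyadic cubes of side $t$. Changing one sign affects the data only if an observation falls in that cube. Together with Pinsker's inequality, this bounds the total variation by

$$\min\{Lnt^d,\ C(nt^{d+2\beta})^{1/2}/\sigma\}.$$

This is at most $1/2$ for a sufficiently small dyadic $t\asymp\varepsilon_{\rm PO}^{1/\beta}$. Assouad's lemma gives risk at least $ct^{2\beta}$. □

### B.3 A masking inequality

In Appendices B.3–B.5, take dyadic $h\le a\le w$ as in Definition 2, with $h$ reduced by a constant factor so that

$$3L4^d\,nh^d\le1/2.\tag{4}$$

Fix an integer $K\ge2$ with $(K-1)\beta>d$. Let $q$ be the density proportional to $(1-z^2)_+^{2K}$.

Let $Z\in\mathbb R^n$ be a linear function of independent variables $\zeta=(\zeta_k)$, each standard normal or with density $q$. We say that $Z$ has *costs* $\kappa_1,\dots,\kappa_n$ if there are finitely supported vectors $v_1,\dots,v_n$ with two properties:

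- Replacing $\zeta$ by $\zeta+sv_i$ adds $s$ to $Z_i$ and fixes the other coordinates of $Z$.
- $\kappa_i\ge\sqrt{N_i}\,|v_i|_1$, where $N_i$ counts the indices $j$, including $i$, for which the supports of $v_i$ and $v_j$ meet.

**Lemma 9 (Masking).** Let $Z$ have costs $\kappa_i$, and let the pair of random vectors $(W,U)$ be independent of $\zeta$. For $1\le k\le K$ and $F\in C_c^\infty(\mathbb R^n)$ with $|F|\le1$,

$$\Big|\mathbb E\sum_iU_i\,\partial_i^kF(Z+W)\Big|\le C\Big(\sum_i\kappa_i^{2k}\,\mathbb EU_i^2\Big)^{1/2}.\tag{5}$$

Consequently, for any pair $(W,W')$ independent of $\zeta$,

$$\mathrm{TV}(Z+W,Z+W')^2\le C\sum_i\kappa_i^2\,\mathbb E(W_i-W_i')^2.\tag{6}$$

*Proof.* Let $q_i$ be the joint density of the coordinates of $\zeta$ in the support of $v_i$. Put $\Lambda_i=\{(-\partial_{v_i})^kq_i\}/q_i$. Integration by parts has no boundary terms, since $q\in C^{2K-1}(\mathbb R)$. It gives $\mathbb E\Lambda_i=0$ and

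$$\mathbb E[U_i\,\partial_i^kF(Z+W)]=\mathbb E[U_i\Lambda_iF(Z+W)].$$

For $j\le K$, the integral $\int(q^{(j)})^2/q$ is finite, and the same holds for the normal density. Expanding the directional derivative therefore gives $\mathbb E\Lambda_i^2\le C|v_i|_1^{2k}$.

If the supports of $v_i$ and $v_j$ are disjoint, then $\mathbb E[U_i\Lambda_iU_j\Lambda_j]=0$. Applying $2xy\le x^2+y^2$ to the other terms gives

$$\mathbb E\Big(\sum_iU_i\Lambda_i\Big)^2\le\sum_iN_i\,\mathbb EU_i^2\,\mathbb E\Lambda_i^2\le C\sum_i\kappa_i^{2k}\,\mathbb EU_i^2.$$

Cauchy–Schwarz proves (5). For (6), differentiate $\mathbb EF(Z+W+s(W'-W))$ in $s$, apply (5) with $k=1$, integrate over $[0,1]$, and take the supremum over $F$. □

### B.4 A random baseline with small costs

Write $\mathbb E_i$ for expectation over the design given $X_i$. Let $I_i$ indicate that another design point lies within $2h$ of $X_i$.

**Lemma 10 (Random baseline).** There are a constant $r_0>2$ and a random function $G\in\mathcal H^\beta(1)$, independent of the design, with the following property. For independent $\xi_i\sim N(0,\sigma^2)$ and almost every design, the vector $Z_i=G(X_i)+\xi_i$ has costs $\kappa_i$, depending only on the design, that satisfy

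$$\mathbb E_i(\nu\kappa_i)^2\le C,\qquad \mathbb E_i\big[(\nu\kappa_i)^{r_0}I_i\big]\le Cnh^d,\tag{7}$$

$$\mathbb E_i\big[(\nu\kappa_i)^2\min(1,h^\beta\kappa_i)^{2K-2}\big]\le Cnh^d.\tag{8}$$

*Proof.* Put $\nu_0=h^ba^{\beta-b}$. We construct costs $\bar\kappa_i$ for $(G(X_i))_i$ that satisfy (7) with $\nu_0\bar\kappa_i$ in place of $\nu\kappa_i$, as well as

$$\mathbb E_i\big[(\nu_0\bar\kappa_i)^r\min(1,h^\beta\bar\kappa_i)^{2K-2}\big]\le Cnh^d,\qquad r\in\{0,2\}.\tag{9}$$

This suffices. Whenever $1/\sigma<\bar\kappa_i$, we can move $Z_i$ through $\xi_i$ instead, which increases no $N_j$. So $\kappa_i=\min(\bar\kappa_i,1/\sigma)$ are costs for $Z$, and $\nu\kappa_i\le1+\nu_0\bar\kappa_i$. Since $\mathbb E_iI_i\le Cnh^d$, (7) and (8) follow.

All coefficients $\zeta$ below are independent with density $q$.

**Case $\beta\le1$.** By (2), we can choose $0<\eta\le\beta/2$ and $r_0>2$ with $r_0(\beta+\eta)<d$. Set

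$$G=c\sum_{\text{dyadic }t\le a}t^\beta\min(t/h,h/t)^\eta\sum_{Q\text{ of side }t}\zeta_QB_Q.$$

The Hölder norms of the layers are geometrically summable, so $G\in\mathcal H^\beta(1)$ for small $c$.

Let $t_i$ be the largest dyadic $t\le a$ such that no other point is within $2t$ of $X_i$. Let $v_i$ act on the coefficient of the cube of side $t_i$ that contains $X_i$. Then $N_i=1$. With $y=t_i/h$, the cost satisfies

$$\nu_0\bar\kappa_i=h^\beta\bar\kappa_i\le\begin{cases}Cy^{-\beta-\eta},&y<1,\\ Cy^{-\beta/2},&y\ge1.\end{cases}$$

Moreover, $\mathbb P(t_i=yh\mid X_i)\le Cnh^dy^d$. For $yh<a$ this event requires another point within $4yh$, and for $yh=a$ the bound is trivial. Finally, $I_i=1$ exactly when $y<1$.

The required bounds now follow from the convergence of the dyadic sums

$$\sum_{y<1}y^{d-r_0(\beta+\eta)}\qquad\text{and}\qquad\sum_{y\ge1}y^{d-(K-1)\beta}.$$

**Case $\beta>1$.** Here $d\ge3$. With $z_Q(x)=(x-x_Q)/(4a)$, set

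$$G(x)=ca^\beta\sum_{Q\text{ of side }a}B_Q(x)\sum_{k\in\mathbb N_0^d}\zeta_{Q,k}\,z_Q(x)^k.$$

On the support of $B_Q$ we have $|z_Q|\le1/4$, so the series and its derivatives converge uniformly. Derivatives of $G$ of order $j$ are $O(a^{\beta-j})$, and $G\in\mathcal H^\beta(1)$ for small $c$.

Let $X_i\in Q$. For each $j\ne i$ with $|X_j-X_i|\le2a$, choose a coordinate attaining this distance. Take the affine function of that coordinate which equals one at $X_i$ and zero at $X_j$. As a polynomial in $z_Q$, its coefficients have $\ell_1$ norm at most $8a/|X_i-X_j|$.

The product of these functions, multiplied by $B_Q$, equals one at $X_i$ and zero at all other design points. Let $v_i$ be the coefficient vector of the product divided by $ca^\beta$. The $\ell_1$ norm of coefficients is submultiplicative, and $N_i$ is at most two to the power of the number of factors. We may thus take

$$\bar\kappa_i=Ca^{-\beta}\Gamma_i,\qquad\Gamma_i=\prod_{j\ne i:\ |X_j-X_i|\le2a}\frac{16a}{|X_i-X_j|}.$$

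For fixed $0<r<d$, independence of the design points gives

$$\mathbb E_i\Gamma_i^r\le(1+Ca^d)^n\le C,\qquad \mathbb E_i[\Gamma_i^rI_i]\le Cn\int_{|x|\le2h}(a/|x|)^r\,dx\le Cnh^d(a/h)^r.$$

The second bound sums over the index of a point within $2h$ of $X_i$. Since $\nu_0\bar\kappa_i=C(h/a)\Gamma_i$, we obtain (7) with $r_0=5/2$.

For (9), use $h^\beta\bar\kappa_i=C(h/a)^\beta\Gamma_i$ and $\min(1,x)^{2K-2}\le x^{(d-r)/\beta}$. The left side of (9) is at most

$$C(h/a)^d\,\mathbb E_i\Gamma_i^{\,r+(d-r)/\beta}\le Cnh^d,$$

because $\beta>1$ makes the exponent smaller than $d$. □

### B.5 Proof of Theorem 4

Let $\delta=c_1\varepsilon$, where $c_1\in(0,1]$ is chosen last. The constants $C$ below do not depend on $c_1$. For signs $\omega_V$ indexed by windows, put

$$\chi_\omega=\sum_V\omega_V\chi_V,\qquad\tau_\omega=2\delta\chi_\omega.$$

Since $\varepsilon\asymp w^\gamma$, we have $\tau_\omega\in\mathcal H^\gamma(1)$ for small $c_1$.

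For each $\omega$ we define a prior on $(e,g)$, and let $P_\omega$ be the resulting law of the data. Fix $\omega,\omega'$ that differ only at $V$. We show that $\mathrm{TV}(P_\omega,P_{\omega'})\le1/2$. Write $S_i=2T_i-1$ and $\mathcal I=\{i:\chi_V(X_i)\ne0\}$, and take $G,Z,\kappa_i$ from Lemma 10. Below, $(X,T)$ denotes all covariates and treatments.

**Case $h_*=a_*$.** Take $e=1/2$ and $g=G-\delta\chi_\omega$. These belong to the model for small $c_1$, and $Y_i=Z_i+\delta\chi_\omega(X_i)S_i$. Apply (6) given $(X,T)$, followed by Jensen's inequality and (7). Since $nh^d\asymp1$,

$$\mathrm{TV}(P_\omega,P_{\omega'})^2\le C\delta^2\,\mathbb E\sum_{i\in\mathcal I}\kappa_i^2\le C\delta^2nw^d/\nu^2\le C\delta^2m/\nu^2\le Cc_1^2.$$

**Case $h_*<a_*$.** Now $\varepsilon\asymp h^{\alpha+\beta}$. Put $A=\sqrt{c_1}\,h^\beta$ and $u=\delta/A\le C\sqrt{c_1}\,h^\alpha$.

*Step 1: A confounder with matched moments.* Give the cells independent phases $\vartheta_Q$, uniform on $(-\pi,\pi)$, and define

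$$\lambda(x)=\sin\Big(\sum_{Q\text{ of side }h}\vartheta_QB_Q(x)\Big).$$

At each $x$, one phase has coefficient one. Hence $\lambda(x)$ has the arcsine density $\mu(y)=1/(\pi\sqrt{1-y^2})$ for every $x$. The field is odd and $C$-Lipschitz in $\vartheta$. Its derivatives of order $j$ in $x$ are $O(h^{-j})$.

Choose an odd polynomial $\psi$ of degree at most $K$ such that

$$\int(y-u)^k\{1+\psi(y)\}\mu(y)\,dy=0\qquad\text{for all odd }k\le K.\tag{10}$$

This is a square linear system for the coefficients of $\psi$, with right side $O(u)$. At $u=0$, its matrix is the Gram matrix of the odd monomials under $\mu$. For $n\ge n_0$ it therefore has a solution with coefficients $O(u)$, and we may assume $u\le1$ and $|\psi|\le1/2$ on $[-1,1]$. Set

$$e=\tfrac12\{1+\psi(\lambda)\},\qquad g=G-A\chi_\omega\,(u+\lambda).$$

The $\alpha$-Hölder norm of $e-1/2$ is at most $Cuh^{-\alpha}$. The $\beta$-Hölder norm of $g-G$ is at most $CAh^{-\beta}$. Both are at most $C\sqrt{c_1}$, so every realization belongs to the model for small $c_1$. The outcomes are

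$$Y_i=Z_i+W_i,\qquad W_i=A\chi_\omega(X_i)\,\Xi_i,\qquad\Xi_i=S_iu-\lambda(X_i).$$

The law of $(X,T,\vartheta)$ does not depend on $\omega$. The variables $\zeta$ that generate $Z$ are independent of $(X,T,\vartheta)$.

*Step 2: Clusters.* Join $i$ and $j$ when $|X_i-X_j|\le2h$. Call the connected components *clusters*, and let $n_i$ be the size of the cluster of $i$. If $n_i\ge k$, then some tree on $k$ vertices contains $i$. Cayley's formula gives

$$\mathbb P(n_i\ge k\mid X_i)\le\binom{n-1}{k-1}k^{k-2}\{L(4h)^d\}^{k-1}\le(3L4^dnh^d)^{k-1}.$$

By (4), $\mathbb E_i[n_i^sI_i]\le C_snh^d$ for each fixed $s$. Hölder's inequality and (7) then give

$$\mathbb E_i\big[(\nu\kappa_i)^2n_i^2I_i\big]\le Cnh^d.\tag{11}$$

Some cluster has diameter at least $w/2$ with probability at most $n2^{-w/(4h)}$, which tends to zero by Lemma 8. In Steps 3 and 4 we condition on $(X,T)$ outside this event.

The conditional density of the phases is proportional to $\prod_i\{1+S_i\psi(\lambda(X_i))\}$. Each phase affects at most one cluster, so the vectors $\Xi$ of different clusters are independent. No cluster meets the supports of two window bumps. Passing from $\omega$ to $\omega'$ therefore reverses the sign of $W$ on each cluster that meets $\mathcal I$, and changes nothing else.

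We make this reversal in two steps. Let $\mathcal I_0=\{i\in\mathcal I:I_i=0,\ A\kappa_i\le1\}$.

*Step 3: Clusters meeting $\mathcal I\setminus\mathcal I_0$.* Consider the cluster of $i\in\mathcal I\setminus\mathcal I_0$. Let $P_1$ be the conditional law of its phases and $P_0$ their uniform law. The function $\ell=\log(dP_1/dP_0)$ has oscillation at most $Cun_i$. With $P_s\propto\exp(s\ell)P_0$,

$$\mathrm{KL}(P_1\|P_0)=\int_0^1s\,\mathrm{Var}_{P_s}(\ell)\,ds\le Cu^2n_i^2.$$

The transportation inequality gives $\mathsf W_2(P_1,P_0)\le Cun_i$. Since $P_0$ is symmetric, $P_1$ is also within $Cun_i$ of its own reflection. So there are coupled $\vartheta,\vartheta'\sim P_1$ with $\mathbb E|\vartheta+\vartheta'|_2^2\le Cu^2n_i^2$. As $\lambda$ is odd and Lipschitz in the phases, the corresponding vectors satisfy

$$\mathbb E(\Xi_j+\Xi_j')^2\le Cu^2n_j^2\qquad\text{for every }j\text{ in the cluster}.$$

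Use these couplings independently across clusters. Put $W_i'=-A\chi_\omega(X_i)\Xi_i'$ on $\mathcal I\setminus\mathcal I_0$, and $W_i'=W_i$ elsewhere. By (6) and $Au=\delta$,

$$\mathrm{TV}(Z+W,Z+W')^2\le C\delta^2\sum_{i\in\mathcal I\setminus\mathcal I_0}\kappa_i^2n_i^2.\tag{12}$$

*Step 4: The isolated points $\mathcal I_0$.* For $i\in\mathcal I_0$, the conditional density of $\lambda(X_i)$ is $(1+S_i\psi)\mu$. Let $f_i$ and $f_i^-$ be the densities of $\Xi_i$ and $-\Xi_i$. Their even moments agree. Their odd moments up to order $K$ vanish by (10), after substituting $y\mapsto-y$ if $S_i=-1$. Define

$$H_i(x)=\int\frac{(x-y)_+^{K-1}}{(K-1)!}\,(f_i^--f_i)(y)\,dy.$$

Then $H_i^{(K)}=f_i^--f_i$ weakly. By the matched moments, $H_i$ vanishes outside $[-1-u,1+u]$.

On this interval, $f_i+f_i^-\ge1/(2\pi)$ almost everywhere. Also $|H_i|\le Cu$. Indeed, $y\mapsto(x-y)_+^{K-1}$ is bounded and Lipschitz on $[-2,2]$, so its means under $f_i$ and $f_i^-$ are both within $Cu$ of its mean under $\mu$.

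For $s\in[0,1]$, form $W^s$ from $W'$ by redrawing the variables $\Xi_i$, $i\in\mathcal I_0$, independently from $f_{i,s}=(1-s)f_i+sf_i^-$. Then $W^0$ has the law of $W'$, and $Z+W^1$ has the law of the outcomes under $\omega'$.

Let $F$ be as in Lemma 9. For $0<s<1$, the product rule and $K$ integrations by parts give

$$\frac d{ds}\mathbb EF(Z+W^s)=\mathbb E\sum_{i\in\mathcal I_0}U_i\,\partial_i^KF(Z+W^s),\qquad U_i=\{-A\chi_\omega(X_i)\}^K\frac{H_i(\Xi_i)}{f_{i,s}(\Xi_i)}.$$

Here $\mathbb EU_i^2\le A^{2K}\int H_i^2/f_{i,s}\le CA^{2K}u^2/\min(s,1-s)$. Apply (5) with $k=K$. Since $\min(s,1-s)^{-1/2}$ is integrable,

$$\mathrm{TV}(Z+W',Z+W^1)^2\le C\delta^2\sum_{i\in\mathcal I_0}\kappa_i^2(A\kappa_i)^{2K-2}.\tag{13}$$

*Step 5: Averaging over the design.* An isolated point of $\mathcal I\setminus\mathcal I_0$ has $n_i=1$ and $h^\beta\kappa_i\ge A\kappa_i>1$. So (12) and (13) bound the squared conditional total variation by

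$$C\delta^2\sum_{i\in\mathcal I}\kappa_i^2\big\{n_i^2I_i+\min(1,h^\beta\kappa_i)^{2K-2}\big\}.$$

By (8), (11) and Lemma 8, its expectation is at most

$$C\delta^2\cdot nw^d\cdot nh^d/\nu^2=C\delta^2m/\nu^2\le Cc_1^2.$$

Hence $\mathrm{TV}(P_\omega,P_{\omega'})\le Cc_1+n2^{-w/(4h)}$.

**Conclusion.** In both cases the total variation is at most $1/2$ for small $c_1$ and $n\ge n_0$. Every component of the mixture $P_\omega$ has CATE $\tau_\omega$. Assouad's lemma therefore gives risk at least $\delta^2\sum_V\|\chi_V\|_2^2\ge c\varepsilon^2$.

For the pointwise bound, use the single bump $B(4(x-x_0)/w)$ with one sign. The argument did not use the alignment of the window. It gives two mixtures at total variation at most $1/2$ with $\tau(x_0)=\pm2\delta$, so the pointwise risk is at least $c\delta^2$. □

### B.6 Proof of Theorem 5

**Lemma 11 (First stage).** There is an estimator $\hat g$, computed from $\mathcal D_0$ and polynomial of degree less than $\beta$ on each block, such that $D=g-\hat g$ satisfies $\mathbb E|D(x)-D(x')|^2\le C\nu^2$ whenever $x,x'$ share a cell.

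*Proof.* For $\beta\le1$, take $\hat g=0$. Now let $\beta>1$.

By equivalence of norms, a polynomial $P$ of degree less than $\beta$ on a cube of side $t$ has Lipschitz constant at most $C_0\|P\|_\infty/t$. Fix an integer $N_0\ge2C_0$, and divide the cube into $N_0^d$ equal subcubes. For any choice of one point $x_k$ in each subcube, $\|P\|_\infty\le2\max_k|P(x_k)|$.

Call a cube *filled* if each of its subcubes contains a control from $\mathcal D_0$. For a block $Q$, take the smallest filled dyadic cube containing it, and let $t\ge a$ be its side. Fit $\hat g$ by least squares to the first control in each subcube. If no such cube exists, put $\hat g=0$ on $Q$.

Let $P$ be the Taylor polynomial of $g$ on the chosen cube, and let $\boldsymbol\xi$ collect the selected noises. Least squares is an orthogonal projection, so $\|\hat g-P\|_\infty\le C(t^\beta+|\boldsymbol\xi|_2)$. Therefore

$$\sup_Q|\nabla D|\le C\big(t^{\beta-1}+|\boldsymbol\xi|_2/a\big).$$

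The selection uses only covariates and treatments, so $\mathbb E|\boldsymbol\xi|_2^2\le C\sigma^2$. The ancestor of $Q$ of side $2^ka$ is unfilled with probability at most $C\exp(-c2^{kd})$. Summing over $k$, and adding $C\exp(-cn)$ for the event that none is filled, gives

$$\mathbb E\sup_Q|\nabla D|^2\le C(a^{2\beta-2}+\sigma^2/a^2).$$

Multiply by $h^2$ and use $h\le a$. □

*Proof of Theorem 5.* Fix a window $V$. Let $\theta^\top\varphi$ be the Taylor polynomial of $\tau$ at $x_V$, and let $r=\tau-\theta^\top\varphi$ on $V$. Then $|\theta|\le C$ and $|r|\le Cw^\gamma$.

**The projection.** The kernel $\Pi(x,x')$ vanishes unless $x,x'$ share a cell. It integrates to one against $p$, and it is bounded by $Ch^{-d}$ because $p\ge1/L$. So $\Pi$ is bounded in sup norm on each cell. It reproduces $\hat g$, the Taylor polynomials of $g$, and the products of $\varphi$ with Taylor polynomials of $e$. Hence

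$$(I-\Pi)D=(I-\Pi)g=O(h^\beta),\qquad(I-\Pi)(e\varphi)=O(h^\alpha)\mathbf 1_V.\tag{14}$$

**Bias.** The vector $\hat y_k-\hat M_k\theta$ is the average over $i\in\mathcal D_k$ and $j\in\mathcal D_k'$ of

$$U_{ij}=w^{-d}\Omega_{ij}\varphi_i\big\{D(X_i)-D(X_j)+\xi_i-\xi_j+T_ir(X_i)-T_jr(X_j)\big\}.$$

Since $I-\Pi$ is an orthogonal projection, (14) gives

$$\mathbb E[U_{ij}\mid\mathcal D_0]=w^{-d}\int(I-\Pi)(e\varphi)\,(I-\Pi)D\;p+O(w^\gamma)=O(h^{\alpha+\beta}+w^\gamma)=O(\varepsilon).$$

**Variance.** Condition on $\mathcal D_0$. Only terms that share an index are correlated. Given one observation, the other shares its cell with probability at most $Lh^d$. By Cauchy–Schwarz, the variance of the average is at most

$$\Big(\frac1{n'^2}+\frac{2Lh^d}{n'}\Big)\mathbb E\big[|U_{ij}|^2\mid\mathcal D_0\big]\le\frac C{n^2}\,\mathbb E\big[|U_{ij}|^2\mid\mathcal D_0\big],$$

where we used $nh^d\le1$. Lemma 11 gives $\mathbb E|U_{ij}|^2\le C(hw)^{-d}(\nu^2+w^{2\gamma})$. By Lemma 8,

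$$\mathbb E|\hat y_k-\hat M_k\theta|^2\le C\varepsilon^2+C(\nu^2+w^{2\gamma})/m\le C\varepsilon^2.\tag{15}$$

The same argument gives $\mathbb E\|\hat M_k-\mathbb E\hat M_k\|^2\le C/m$.

**Inversion.** By (14),

$$\mathbb E\hat M_k=w^{-d}\int e\varphi\{\varphi-\Pi(e\varphi)\}^\top p=w^{-d}\int e(1-e)\varphi\varphi^\top p+O(h^\alpha).$$

The eigenvalues of the leading matrix are at least a positive constant, which we call $2c_M$. By Chebyshev's inequality, each $\hat M_k$ fails the singular value test with probability at most $C/m$. These failures are independent over $k$. Thus

$$\mathbb E|\hat\theta-\theta|^2\le c_M^{-2}\sum_{k=1}^J\mathbb E|\hat y_k-\hat M_k\theta|^2+C(C/m)^J.$$

Since $m\ge cn^c$ and $\varepsilon\ge\varepsilon_3$, a fixed $J$ makes the last term $O(\varepsilon^2)$. Together with (15) and $|r|\le Cw^\gamma$, this proves the first claim.

**Unknown density.** Let $\alpha,\beta\le1$, so that $D=g$, and use the second choice of $\Omega_{ij}$. The variance bounds are unchanged. The bias bound follows because, within a cell,

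$$\mathbb E\big[(T_i-T_j)\{g(X_i)-g(X_j)\}\mid X_i,X_j\big]=\{e(X_i)-e(X_j)\}\{g(X_i)-g(X_j)\}=O(h^{\alpha+\beta}).$$

In $\mathbb E\hat M_k$, replacing $\varphi_j$ by $\varphi_i$ costs $O(h/w)=o(1)$. What remains is

$$(hw)^{-d}\,\mathbb E\big[\mathbf 1\{X_i,X_j\text{ share a cell}\}(T_i-T_j)^2\varphi_i\varphi_i^\top\big].$$

By overlap and $p\ge1/L$, its eigenvalues are bounded below by a positive constant, which we again call $2c_M$. The inversion step then applies unchanged. □

### B.7 Proofs of Corollaries 6 and 7

*Corollary 6.* The function $\Psi_0$ in (3) is continuous and strictly decreasing, and $\Psi_0(\varepsilon(0))=1$. It is a power of $\varepsilon_3/x$ for $x\ge a_*^{\alpha+\beta}$, and a power of $\varepsilon_4/x$ for smaller $x$. The inequality $\varepsilon_3\ge a_*^{\alpha+\beta}$ is equivalent to $\alpha\ge\alpha^*$.

If it holds, then $\varepsilon(0)=\varepsilon_3$ and $h_0=a_*$. Otherwise $\varepsilon(0)=\varepsilon_4<a_*^{\alpha+\beta}$, and $h_0/a_*$ is a negative power of $n$. This proves parts 1 and 3.

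For part 2, (3) gives $\Psi_\sigma(\varepsilon(0))=\max(1,\sigma/\sigma_\dagger)^2$. The left side is the maximum of fixed positive powers of the ratios $\varepsilon_k/\varepsilon(0)$, and both claims follow. □

*Corollary 7.* Put $x=\max(\sigma^2,a_*^{2\beta})/n\le1/n$, so that $\varepsilon_{\rm PO}=x^{\beta/(2\beta+d)}$. If $h_*=a_*$, then $\Psi_\sigma(\varepsilon)=1$ gives $\varepsilon=x^{\gamma/(2\gamma+d)}$, and the claim follows from $\gamma>\beta$. Otherwise $\varepsilon<a_*^{\alpha+\beta}\le n^{-\alpha/d}\varepsilon_{\rm PO}$. □
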